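# Undecidability of the Implicit Bias of Unstabilized Muon with Five Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable multiclass data, Muon with a fixed number of cubic Newton–Schulz (NS) iterations is known to solve a convex margin problem when the classifier has two columns. We show that this description has no computable extension to wider classifiers. We study full-batch Muon in exact arithmetic, with zero initialization, square-root learning-rate decay, and Frobenius normalization without a stabilizer. For every cubic depth $q\ge5$, and every depth $q\ge2$ of Muon's tuned quintic, we construct one finite separable point set with six classes and two distinct classifiers. An instance of the halting problem is encoded solely in how often each point is repeated. The loss then vanishes and the normalized iterates converge to one of the two classifiers, according to whether the machine halts. The eventual label of a fixed test point is therefore undecidable, and for the cubic map so is the limiting spectral margin. If one extra column is normalized separately, the limiting direction is undecidable at every cubic depth $q\ge1$.

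## 1 Introduction

Muon updates a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). With the exact polar factor, its normalized margin on separable data tends to the value of a convex program, the maximum spectral margin (Fan et al., 2025). Similar programs describe gradient descent and steepest descent (Soudry et al., 2018; Gunasekar et al., 2018).

Anonymous (2026), which we call the source paper, studies the effect of replacing the polar factor by $q$ cubic NS iterations. It bounds the asymptotic margin gap by $O((2/3)^q)$ and shows that this order is attained. For two-column classifiers it also identifies the limit: its Lemma 4.6 constructs a strictly convex norm $N_q$ whose max-margin solution is always selected. For wider classifiers it gives a margin bound but no description of the limit. This leaves the following question:

*Can the classifier selected by fixed-depth Muon be computed from the training data?*

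**Our Contributions.** We show that it cannot, in the source paper's own model of full-batch, exact-arithmetic, unstabilized Muon. For cubic depth $q\ge5$ or tuned quintic depth $q\ge2$, the limiting direction from zero initialization is undecidable. This holds even when the points are fixed, convergence is guaranteed, and the two possible limits are known in advance. Hence no computable rule, whether based on a norm or not, extends the two-column theorem to these depths. With a second, separately normalized one-column parameter, one cubic iteration suffices.

The cause is the Frobenius normalization. It adds a nonsymmetric rank-one term to the derivative of the update, and we show that this term supports both a clock and an amplifier.

## 2 Related Work

**Muon with NS iterations.** The source paper is the closest work. We use its model, and our symmetric data follow the spirit of its three-class examples. Wu et al. (2026) study binary classification with matrix features. They show that a fixed positive stabilizer leads to the Frobenius max-margin direction under suitable constant step sizes. Without a stabilizer, they give one-example problems whose explicit limit is neither Frobenius nor spectral max-margin. Li & Tsuchiya (2026) use the fact that Taylor NS with a *fixed* normalization is the gradient of a spectral potential. Parshakova et al. (2026) and Do et al. (2026) show that Muon can fail to optimize nonsmooth or stochastic problems. In our examples optimization succeeds.

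**Limits of implicit regularization.** Norms or general regularizers are known to fail as explanations in matrix factorization (Razin & Cohen, 2020), in stochastic convex optimization (Dauber et al., 2020), and for Adam in one learning-rate regime (Gronich & Vardi, 2026). We exclude every algorithmic prediction, for a linear model with a smooth convex loss.

**Computation by learning dynamics.** Online gradient descent can perform polynomial-space computations on a designed sequence of examples (Chatziafratis et al., 2019). Continuous-time replicator dynamics is Turing complete for a suitable payoff matrix (Andrade et al., 2022). Our algorithm is discrete and full-batch, and its linearized payoff matrix is forced to be symmetric plus rank one.

We borrow three ideas: the dual view of training as reweighting examples (Ji & Telgarsky, 2021), the expanding cycles of fictitious play (Shapley, 1964), and machine simulation by piecewise-linear systems (Asarin et al., 1995; Siegelmann & Sontag, 1995).

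## 3 Preliminaries

**Notations.** We write $x_+=\max\{x,0\}$ and $|\cdot|$ for the Euclidean norm. The relation $a\asymp b$ means that $a/b$ lies between positive constants. The constants $c,C$ may change from line to line. They never depend on time, on the machine input, or on the multiplicities of the examples.

**Setup.** For examples $(h_i,y_i)_{i\le n}$ with $k$ classes and $W\in\mathbb R^{k\times d}$, let $z_{ic}(W)=(Wh_i)_{y_i}-(Wh_i)_c$ and
$$
\mathcal L(W)=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-z_{ic}(W)}\Big),\qquad
\widehat\gamma(W)=\frac{\min_{i,c\ne y_i}z_{ic}(W)}{\|W\|_{\rm op}} .
$$
The data are separable if $\gamma_*=\max_{W\ne0}\widehat\gamma(W)>0$. Examples may be repeated.

**Muon.** Fix $\beta\in[0,1)$ and $\eta_0>0$. Starting from $W_0=M_{-1}=0$, iterate
$$
M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad
W_{t+1}=W_t-\eta_t\,\mathrm{NS}(M_t),\qquad \eta_t=\frac{\eta_0}{\sqrt{t+1}} .\tag{1}
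$$
Put $H_t=\sum_{j<t}\eta_j$.

**Newton–Schulz.** The map $\mathrm{NS}$ applies $\psi=\phi^{\circ q}$ to the singular values of $M/\|M\|_{\rm F}$. The *cubic* map has $\phi(x)=\frac32x-\frac12x^3$. The *tuned quintic* has $\phi(x)=3.4445x-4.775x^3+2.0315x^5$. In both cases $\psi>0$ on $(0,1]$; for the quintic this follows from $4.775^2<4(3.4445)(2.0315)$.

**Counter machines.** There is a deterministic counter machine whose set $\mathcal H\subset\mathbb N_0$ of halting inputs is undecidable, where the input $N$ is placed in the first counter (Minsky, 1967). Fix such a machine. Write its control state and counters as a vector $\kappa$ of nonnegative integers. One step is $\kappa\mapsto\kappa+\Delta(\kappa)$. Both $\Delta(\kappa)$ and whether $\kappa$ is halting depend on a fixed finite set of bits $\mathbf 1[\kappa_l\ge j]$.

## 4 Main Results

### 4.1 Undecidable Solution Selection

**Theorem 4.1 (Undecidable implicit bias).** *Let $\psi$ be cubic of depth $q\ge5$ or tuned quintic of depth $q\ge2$. There are a finite separable list of labelled points with six classes and two distinct matrices $V_{\rm run},V_{\rm halt}$, all with real algebraic entries, with the following property.*

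*For every $\beta\in[0,1)$ and $\eta_0>0$, there is a computable map from $N\in\mathbb N_0$ to positive integer multiplicities of the points. On the resulting dataset, the iterates (1) satisfy $\mathcal L(W_t)\to0$ and*
$$
\frac{W_t}{\|W_t\|_{\rm op}}\longrightarrow
\begin{cases}V_{\rm halt},&N\in\mathcal H,\\ V_{\rm run},&N\notin\mathcal H.\end{cases}
$$

**Corollary 4.2.** *The construction can be chosen so that the following hold on these datasets.*

1. *No algorithm computes the limit from the multiplicities to within $\varepsilon_0=\frac13\|V_{\rm run}-V_{\rm halt}\|_{\rm F}$.*
2. *The label eventually predicted for one fixed test point is undecidable.*
3. *For the cubic map, $\widehat\gamma(V_{\rm run})\ne\widehat\gamma(V_{\rm halt})$. Thus the limiting spectral margin is undecidable.*
4. *For rational $\beta,\eta_0$, no computable function of the multiplicities bounds the time after which the normalized iterates stay within $\varepsilon_0$ of their limit.*

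**Comparison with the known fixed-depth theory.** In two columns, the cubic limit does not depend on multiplicities at all (Anonymous, 2026, Lemma 4.6). For six classes, Corollary B.3 of that paper places every limiting margin of the cubic map in the interval
$$
\big[\gamma_*\big(1-\tfrac4{\mathrm e}(2/3)^q\big),\ \gamma_*\big].
$$
Corollary 4.2 shows that, for $q\ge5$, no data-dependent algorithm can narrow this enclosure to arbitrary precision.

### 4.2 Two Parameters and One Iteration

Muon normalizes each parameter matrix separately. The smallest such split already removes the depth restriction.

**Theorem 4.3 (Every positive depth).** *Suppose NS in (1) is applied separately to the last column of $M_t$ and to the matrix formed by its other columns. Then the conclusion of Theorem 4.1 holds for every cubic depth $q\ge1$.*

### 4.3 Proof Sketches

The proof rests on three lemmas, which are proved in Appendix A. For an integer $m$ fixed later, let
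$$
\mathcal E=\mathbb R^{m+5}\times\mathbb R\times\mathbb R,\qquad \langle a,w\rangle=a_1\cdot w_1+2a_2w_2+2a_3w_3 .
$$
We identify $\mathcal E$ isometrically with a space of $6\times(m+9)$ matrices on which NS acts as
$$
F(a)=\Big(\psi\big(\tfrac{|a_1|}{\|a\|}\big)\tfrac{a_1}{|a_1|},\ \psi\big(\tfrac{a_2}{\|a\|}\big),\ \psi\big(\tfrac{a_3}{\|a\|}\big)\Big).\tag{2}
$$
Since $\psi$ is an odd polynomial, $F$ is smooth on $\mathcal E\setminus\{0\}$. A *base point* is a unit vector $s=(s_1e_1,s_2,s_3)$ with all $s_j>0$.

**Lemma 4.4 (Muon as exponential weights).** *Let $s$ be a base point, let $(u_i)_{i\in I}$ be a finite family in $\mathcal E$, and put $u_0=0$. For every small enough $\sigma>0$ there is a separable list of points, twelve for each $i\in I\cup\{0\}$, with the following property. If the points of index $i$ are repeated $n_i$ times, then $W_t\in\mathcal E$ and*
$$
W_{t+1}=W_t+\eta_tF\Big(s+\sigma\sum_i\lambda_{i,t}u_i\Big)+O(\eta_te^{-H_t}),\tag{3}
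$$
*where $\lambda_t$ is a probability vector on $I\cup\{0\}$ satisfying*
$$
\lambda_{i,t}/\lambda_{0,t}\asymp e^{-\hat\ell_{i,t}},\qquad \hat\ell_{i,t}=\sigma\langle u_i,W_t\rangle+\log(n_0/n_i).\tag{4}
$$
*Each classifier $W=F(s+\sigma u_j)$ has minimum margin $\min_i\langle s+\sigma u_i,W\rangle>0$. The points do not depend on $\beta,\eta_0$, and they are algebraic if $s,u_i,\sigma$ are.*

When index $0$ carries almost all the weight, the derivative of $F$ at $s$ governs the other weights. To describe it, consider *states* $X=(S,R,\xi,Z)\in\mathbb R^3\times\mathbb R^m$. An *action* is a pair $(v,\alpha)$ consisting of a velocity $v=(v_S,v_R,v_\xi,v_Z)$ and a real number $\alpha$. Its *cost* is the linear function
$$
\ell(X)=v_SS+v_RR+\alpha\xi+v_Z\cdot Z .
$$
Thus an action reads each coordinate with the same coefficient with which it writes it, except for the single coordinate $\xi$.

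**Lemma 4.5 (One nonsymmetric coordinate).** *For the maps in Theorem 4.1, there are an algebraic base point $s$ and a linear map $(v,\alpha)\mapsto u\in F(s)^\perp$ with algebraic coefficients such that any two actions $i,j$ satisfy*
$$
\langle u_i,DF(s)u_j\rangle=\ell_i(v_j).
$$

Fix a finite set $I$ of actions with a distinguished element $*$, and let $A>1$. Along a path $X(\tau)$, action $i$ is *eligible* if
$$
\ell_i(X(\tau))-\min_j\ell_j(X(\tau))\le3\log(A+\tau).
$$
A continuous piecewise-linear path is *greedy* if its velocity is always a convex combination of eligible velocities. It *fires* at time $\tau$ if $\ell_i-\ell_*\ge3\log(A+\tau)$ for all $i\ne*$.

**Lemma 4.6 (A greedy counter machine).** *There are $m$, a finite set $I\ni*$ of rational actions, and constants $c,K_0>0$ with the following properties. First,*
$$
\ell_*(v_*)<\min\{0,\ell_i(v_*)\}\qquad(i\ne*).\tag{5}
$$
*Second, let $K\ge K_0$ and $N\ge0$ be integers, and put $U=K(N+1)^2$ and $A=U^2$. There is a rational state $X^N$, computable from $K$ and $N$, such that every greedy path on $[0,\infty)$ starting at $X^N$*

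1. *fires at some time if and only if $N\in\mathcal H$;*
2. *satisfies $\min_i\ell_i(X(\tau))\ge c(A+\tau)$ until it first fires.*

The multiplicities place the numbers $\hat\ell_{i,0}$ near the costs of $X^N$. By property 2, the weights outside index $0$ decay quickly enough to make all linearization errors summable. The numbers $\hat\ell_{i,t}$ therefore follow the costs of a greedy path with bounded error. If that path never fires, index $0$ determines the limit. If it fires, (5) lets index $*$ take over permanently.

## 5 Discussion and Conclusion

Margin bounds for fixed-depth Muon hold in every dimension, but an effective description of the selected classifier does not exist at the depths treated here.

The result is a worst-case statement. It uses exact symmetric features, zero initialization, exact arithmetic, no stabilizer, and very large multiplicities. The two limits are distinct but may be close. The number of updates grows at least doubly exponentially in the number of simulated machine steps, so we report no experiments. We make no claim about typical data, or about a single matrix at cubic depth $q\le4$.

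## A Complete Proofs

### A.1 The Dataset: Proof of Lemma 4.4

**Symmetry.** Label the classes by $\mathbb Z_6$. The dihedral group of order 12 acts on $\mathbb R^6$ by permuting them. Put
$$
\begin{aligned}
o_1&=(1,-1,1,-1,1,-1),&o_2&=(1,-1,0,1,-1,0),\\
o_3&=(1,-1,-2,-1,1,2),&o_4&=(1,1,0,-1,-1,0).
\end{aligned}
$$
Let $\mathcal V_2\ni o_2$ and $\mathcal V_3\ni o_3,o_4$ be the Fourier planes of frequencies two and one, respectively. The feature space is $\mathbb R^{m+5}\oplus\mathcal V_2\oplus\mathcal V_3$, written in an algebraic orthonormal basis. The group acts on the first summand by the same sign as on $o_1$.

The constants, $\mathbb Ro_1$, $\mathcal V_2$ and $\mathcal V_3$ are pairwise inequivalent, absolutely irreducible representations. By Schur's lemma, the equivariant classifiers are exactly the maps
$$
(x,p,p')\mapsto (w_1\cdot x)\,o_1/\sqrt6+w_2p+w_3p',\qquad w\in\mathcal E .
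$$
Their singular values, apart from zeros, are $|w_1|,|w_2|,|w_2|,|w_3|,|w_3|$. This gives the isometry and formula (2).

**Points.** For $a\in\mathcal E$ and a rational $L\ge2$, give label $0$ to
$$
h(a)=\big(\tfrac{\sqrt6}2a_1,\ a_2o_2,\ a_3o_3+Lo_4\big).
$$
Under $w\in\mathcal E$, its margin against class 1 is $\langle a,w\rangle$. Its margins against classes $2,\dots,5$ are $\langle b,w\rangle$, where $b$ runs through the *auxiliary vectors*
$$
\big(0,\tfrac{a_2}2,\tfrac{L+3a_3}2\big),\quad (a_1,0,L+a_3),\quad (0,a_2,L),\quad \big(a_1,\tfrac{a_2}2,\tfrac{L-a_3}2\big).\tag{6}
$$
Let $a^i=s+\sigma u_i$. The points of index $i$ are the twelve group images of $(h(a^i),0)$. Under $w\in\mathcal E$ they all have the same five margins.

The loss is invariant under the group, so its gradient at a point of $\mathcal E$ lies in $\mathcal E$. By induction, $W_t\in\mathcal E$ and $-M_t$ is a positive combination of the $a^i$ and their auxiliary vectors.

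**Margins.** Take $\sigma$ small enough that $\|a^i\|\le2$, $a^i_2>0$, $s_3/2\le a^i_3\le1$ and $a^i_1\cdot a^j_1>0$ for all $i,j$. Every $a^i$ and every auxiliary vector lies in a convex cone $\{Y:Y_3\ge c_0\|Y\|\}$, with $c_0>0$ independent of $L$.

Let $Y\ne0$ be any nonnegative combination of these vectors. Then $F(Y)_3\ge c_1:=\min_{[c_0,1]}\psi>0$. Also $F(Y)_2\ge0$ and $a^i_1\cdot F(Y)_1\ge0$. Since $F$ is bounded, we can fix $L$ so large that
$$
\langle a^i,F(Y)\rangle>0,\qquad \langle b-a^i,F(Y)\rangle\ge c_1L-C\ge1\tag{7}
$$
for every auxiliary vector $b$ of $a^i$. This proves separability and the statement about minimum margins. It also shows that all margins are nondecreasing in $t$, and that $\langle b-a^i,W_t\rangle\ge H_t$.

**Momentum.** Since the margins are nonnegative, the cross-entropy denominators lie in $[1,6]$. Let $b$ be any of the five vectors of index $i$. Its coefficient in $-\nabla\mathcal L(W_j)$ is $\asymp(n_i/n)e^{-\langle b,W_j\rangle}$.

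For $j\le t$ we have $0\le\langle b,W_t-W_j\rangle\le C\sqrt{t-j}$. Moreover $\sum_r\beta^re^{C\sqrt r}<\infty$. Hence the coefficient of $b$ in $-M_t$ is $\asymp(n_i/n)e^{-\langle b,W_t\rangle}$.

Normalize the coefficients of the $a^i$ to sum to one, and call them $\lambda_{i,t}$. This gives (4). The auxiliary coefficients become $O(e^{-H_t})$. The map $F$ is odd, invariant under positive scaling, and Lipschitz on bounded subsets of $\{Y_3\ge s_3/2\}$. This gives (3). ∎

### A.2 The Derivative: Proof of Lemma 4.5

Write $F_0=F(s)$, $J=DF(s)$ and $B(u,v)=\langle u,Jv\rangle$. Let $\mathcal E_0=\mathbb Re_1\times\mathbb R\times\mathbb R$, identified with $\mathbb R^3$. Differentiating (2) gives
$$
Jv=D\big(v-\langle s,v\rangle s\big).\tag{8}
$$
Here $D=\operatorname{diag}(d_1,d_2,d_3)$ on $\mathcal E_0$, with $d_j=\psi'(s_j)$. On $\mathcal E_0^\perp$, $D$ is multiplication by $\psi(s_1)/s_1>0$.

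So $\mathcal E_0^\perp\subset F_0^\perp$ has a $B$-orthonormal basis of $m+4$ vectors, which we call *registers*. They are $B$-orthogonal to $\mathcal E_0$ on both sides. We choose $s$ so that, on the plane $\mathcal T=\mathcal E_0\cap F_0^\perp$, the form $B$ has a negative direction and is not symmetric.

**A negative direction for the cubic.** Take $s=(\sqrt{0.48},0.5,0.1)$. The orbit of $0.5$ under $\phi$ begins with terms at least $0.5,\,0.687,\,0.868,\,0.975,\,0.999$. The orbit of $0.1$ begins with terms at most $0.1,\,0.15,\,0.225,\,0.338,\,0.507$. The product of $1-x^2$ over the five terms is below $10^{-5}$ for the first orbit and above $1/2$ for the second.

Since $\phi'(x)=\frac32(1-x^2)$, and further iterations only decrease the ratio $d_2/d_3$, we obtain
$$
0<d_1\le d_2\le2\cdot10^{-5}d_3\qquad(q\ge5).
$$
Let $v=(v_1,-100,1)$ with $v_1=2(100\psi(s_2)-\psi(s_3))/\psi(s_1)\in[197.8,200]$. Then $v\in\mathcal T$, and
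$$
\langle s,v\rangle\ge37,\qquad\langle v,Dv\rangle\le3.2\,d_3,\qquad\langle v,Ds\rangle\ge0.198\,d_3 .
$$
Hence $B(v,v)\le(3.2-37\cdot0.198)d_3<0$.

**A negative direction for the quintic.** Here $\phi(0)<\phi(1)<1<\phi(1/2)$. Thus $\phi$ is not injective on $(0,1]$, and $(0,1]\subset\phi((0,1/2))$. For $q\ge2$, it follows that $\psi$ is not injective on $(0,1/2)$, so $\psi'(x)<0$ for some $x$ in that interval. Take $s=(\sqrt{1-4x^2},x,x)$ and $v=(0,1,-1)\in\mathcal T$. Then $B(v,v)=4\psi'(x)<0$.

**Nonsymmetry.** By (8), $B$ is nonsymmetric on $\mathcal T$ exactly when $s,Ds,F_0$ are linearly independent. This is the condition
$$
\det\big(1,\ \psi'(s_j),\ \psi(s_j)/s_j\big)_{j=1,2,3}\ne0 .
$$
After substituting $s_1^2=1-2s_2^2-2s_3^2$, the determinant is a polynomial in $s_2^2,s_3^2$. Suppose it vanishes identically, and write $\psi(x)=\sum_nc_nx^{2n+1}$. Setting $s_2=0$ shows that the rational function
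$$
\frac{\sum_{n\ge1}(2n+1)c_nx^n}{\sum_{n\ge1}c_nx^n}
$$
is invariant under $x\mapsto1-2x$. It is therefore constant, so at most one $c_n$ with $n\ge1$ is nonzero. This contradicts $c_1<0$ and $\deg\psi>3$.

Having a negative direction is an open condition on $s$. So a nearby algebraic base point has both properties. In the cubic case we keep $s_1>s_2>s_3$.

**Normal form.** Choose algebraic $e,f\in\mathcal T\setminus\{0\}$ with $B(e,e)<0$ and $B(e,f)+B(f,e)=0$. They are linearly independent, so nonsymmetry gives $w:=B(e,f)\ne0$.

Add a multiple of one register to $f$ so that $B(f,f)\ge w^2/|B(e,e)|$. Then add a multiple of a second register to $e$ so that $B(e,e)=-w^2/B(f,f)$. The cross terms do not change. After rescaling,
$$
B(e,e)=B(f,e)=-1,\qquad B(f,f)=B(e,f)=1 .
$$
The vectors $\mathbf r=(e+f)/2$ and $\mathbf w=(f-e)/2$ then satisfy
$$
B(\mathbf r,\mathbf w)=1,\qquad B(\mathbf w,\mathbf r)=B(\mathbf r,\mathbf r)=B(\mathbf w,\mathbf w)=0 .
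$$
Map the action $(v,\alpha)$ to $\alpha\mathbf r+v_\xi\mathbf w$ plus the combination of the remaining $m+2$ registers with coefficients $(v_S,v_R,v_Z)$. ∎

### A.3 The Machine: Proof of Lemma 4.6

**Step 1: Instructions.** An *instruction* is an action with $v_S=v_R=0$ and $\ell(v)=1$. Its ideal effect is the Lipschitz map
$$
X\mapsto X+(-\ell(X))_+\,v.\tag{9}
$$
The negative of an instruction is also an instruction. Applying both in turn gives $X\mapsto X-\ell(X)v$. Writing $\mathbf e_\xi,\mathbf e_l$ for the coordinate vectors of $\xi,Z_l$, we obtain the following operations for any rational $a$.

| Velocity | Cost | Signs used | Effect |
|---|---|---|---|
| $\mathbf e_\xi$ | $\xi$ | both | $\xi\leftarrow0$ |
| $\mathbf e_l-a\mathbf e_\xi$ | $Z_l$ | both | $\xi\leftarrow\xi+aZ_l$, then $Z_l\leftarrow0$ |
| $\mathbf e_l$ | $Z_l-\xi$ | both | $Z_l\leftarrow\xi$ |
| $\mathbf e_l$ | $Z_l$ | one | $Z_l\leftarrow(Z_l)_+$ |

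To copy $Z_l$, clear $\xi$, move $Z_l$ into $\xi$, and write $\xi$ to both $Z_l$ and a scratch coordinate. Adding such copies into $\xi$ forms any rational linear combination. So instructions implement any finite sequence of assignments built from rational linear combinations and positive parts.

**Step 2: The program.** Let $Z$ contain a unit $Z_U$, a flag $Z_F$, one coordinate $Z_l$ for each $\kappa_l$, and scratch space. Say that $Z$ *encodes* $\kappa$ if $Z_U>0$ and $|Z_l/Z_U-\kappa_l|\le1/3$ for all $l$. In that case, with $x=Z_l-(j-1)Z_U$,
$$
(3x-Z_U)_+-(3x-2Z_U)_+=Z_U\,\mathbf 1[\kappa_l\ge j].
$$
On the values $\{0,Z_U\}$, negation is $b\mapsto Z_U-b$ and conjunction is $(b+b'-Z_U)_+$. Hence one fixed list of instructions performs
$$
Z_l\leftarrow2(Z_l+\Delta_l(\kappa)Z_U),\qquad Z_F\leftarrow\pm2Z_U,\qquad Z_U\leftarrow2Z_U,\tag{10}
$$
with the minus sign exactly when $\kappa$ is halting. The list begins and ends by clearing $\xi$ and the scratch space. This fixes $m$. Let $P$ be one more than twice the length of the list.

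**Step 3: The clock.** Work in the coordinates $(S,R,\xi)$, with $Z=0$. For small rational $\mu>0$, put
$$
\theta_j=2-j/P,\qquad p_1=(1,0),\qquad p_{j+1}=p_j+\mu(-\theta_j,1).
$$
Define $P+2$ clock actions.

| Action | Velocity | $\alpha$ |
|---|---|---|
| $j\le P$ | $(p_j,\ 0)$ | $0$ |
| $P+1$ | $(p_P+(-1,1),\ 1)$ | $-5/4$ |
| $P+2$ | $(2,-\tfrac12,-\zeta)$ | $0$ |

Their costs satisfy
$$
\begin{gathered}
\ell_{j+1}-\ell_j=\mu(R-\theta_jS)\quad(j<P),\\
\ell_{P+1}-\ell_P=R-S-\tfrac54\xi,\qquad \ell_{P+2}-\ell_1=S-\tfrac12R .
\end{gathered}\tag{11}
$$
Build a polygon from $x_1=(1,2,0)$. For $j=1,\dots,P$, follow action $j$ until $R=\theta_jS$. Then follow $P+1$ until $\ell_{P+1}=\ell_{P+2}$. Finally follow $P+2$ until $R=2S$, choosing $\zeta$ so that $\xi=0$ at the end. Edge $j$ runs from $x_j$ to $x_{j+1}$, and $x_{P+3}=\rho x_1$ for some $\rho$.

At $\mu=0$ this gives $\zeta=9$, $\rho=26/9$ and the following costs.

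| Vertex | $\ell_j$, $j\le P$ | $\ell_{P+1}$ | $\ell_{P+2}$ |
|---|---|---|---|
| $x_1=(1,2,0)$ | $1$ | $2$ | $1$ |
| $(S,2,0)$, $1<S<2$ | $S$ | $2$ | $2S-1$ |
| $x_{P+1}=(2,2,0)$ | $2$ | $2$ | $3$ |
| $x_{P+2}=(2,6,4)$ | $2$ | $1$ | $1$ |

By continuity and (11), we can fix $\mu>0$ so that $2.6<\rho<2.95$, all vertex costs are positive, and the cheapest clock actions at $x_j$ are exactly $j-1$ and $j$. Indices are cyclic.

For each even $j<P$, add a *twin* action $j'$, equal to action $j$ plus $\nu$ times instruction number $j/2$. Twins have equal costs at every vertex other than $x_{P+2}$. Fix a rational $\nu>0$ so small that no twin is cheapest at $x_{P+2}$.

Finally, fix $\omega\in\{4,5\}$ and consider the action with velocity $(-1,1,-\omega,\mathbf e_F)$ and $\alpha=1$. Let $*$ be action $P$ plus $Q$ times this action. Then
$$
\ell_*-\ell_P=Q(R-S+\xi+Z_F).\tag{12}
$$
This difference is positive at every vertex except $x_{P+1}$, where it vanishes. Also $\ell_*(v_*)=(3-\omega)Q^2+O(Q)$, while $\ell_i(v_*)=O(Q)$ for $i\ne*$. Fix an integer $Q$ large enough for (5).

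**Step 4: One round.** Let $\bar x$ be the midpoint of edge $P$. Suppose a greedy path is within $E$ of $A'\bar x$, where $E/A'$ is sufficiently small. Suppose also that its tolerance is at most $g\le E$ for the next $CA'$ time units. We show that, as long as $*$ is not used, the path stays within $O(E)$ of the scaled polygon for one round and executes the program with error $O(g)$.

Costs are affine along edges. By compactness, near the two half-edges that meet at a vertex, only the actions cheapest at that vertex are eligible. Here "near" means within a fixed small multiple of $A'$. The $O(E)$ bounds below keep the path in these neighborhoods.

*Twins.* A twin $j'$ can be eligible only between the midpoints of edges $j-1$ and $j+1$. In that range, no other eligible action changes $(\xi,Z)$. Let $\ell$ be the cost of its instruction, and let $\ell^0=O(E)$ be its value on entering the range. The twin is eligible only if $\nu\ell\le g$, and it raises $\ell$ at rate $\nu$. So its total time of use is $O(E)$, and
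$$
\ell^0\le\ell\le\max\{\ell^0,g/\nu\}.\tag{13}
$$

*Edges.* Suppose the path is within $O(E)$ of the scaled vertex $x_j$. The function $\ell_{j-1}-\ell_j$ is negative at the previous vertex, zero at $x_j$, and positive at the next. It therefore increases at a positive rate under both $j-1$ and $j$. The same holds under their twins, because this function depends only on $(S,R)$ whenever a twin is present.

After time $O(E)$, action $j-1$ and its twin are thus ineligible. The path then follows edge $j$ with error $O(E)$ until $j+1$ or its twin becomes eligible. That can happen only within $O(E)$ of the next vertex. Induction over the fixed number of edges proves that the path follows the polygon.

*Execution.* Action $j$ is used on most of its edge. If it has a twin, it is eligible only when $\nu\ell\ge-g$. Together with (13), this shows that $\ell$ ends within $g/\nu$ of $(\ell^0)_+$. Each instruction therefore has the effect (9) up to $O(g)$. These maps are Lipschitz, so the whole program has error $O(g)$. Actions $P+1$ and $P+2$ leave $Z$ unchanged, and the program clears their effect on $\xi$.

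End the round when $(S,R)$, on edge $P$, next equals $A''(\bar x_S,\bar x_R)$ for some $A''$. The round lasts $O(A')$ time units, and $A''=\rho A'+O(E)$.

**Step 5: Reading the flag.** Suppose also that the round begins with $\xi=O(g)$ and with $|Z_F|/g$ sufficiently large. Until the midpoint of edge $P+1$, only $P$, $P+1$ and $*$ can be eligible. Action $*$ is ineligible during the rest of the round. Put $\Phi=R-S+\xi$. By (11) and (12),
$$
\ell_{P+1}-\ell_P=\Phi-\tfrac94\xi,\qquad \ell_*-\ell_P=Q(\Phi+Z_F).
$$
At the start of the round, $\Phi\asymp A'$.

*Case $Z_F>0$.* Until $*$ is used, $\xi$ is nondecreasing in this part of the round. Action $P+1$ increases $\Phi$. Action $P$ is eligible only if $\Phi\ge\frac94\xi-g\ge-Cg$. Hence $\Phi\ge-Cg$ throughout, and $\ell_*-\ell_P>g$. So $*$ never becomes eligible and the round is completed.

*Case $Z_F<0$.* While $\ell_*-\ell_P\ge g$, we have $\ell_{P+1}-\ell_P\ge|Z_F|-Cg$, so $P+1$ is ineligible. The difference $\ell_*-\ell_P$ decreases at a positive rate under both $P$ and $*$. It therefore reaches $g$, and then reaches $-g$ within $O(g)$ further time. During this time the state moves by $O(g)$, so all other actions remain more expensive than $P$. The path fires.

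**Step 6: All rounds.** Let $X^N$ have $(S,R,\xi)=A\bar x$, $Z_U=Z_F=U$, $Z_l=U\kappa_l$ for the initial configuration $\kappa$, and zero scratch space. Let $A_r$ be the scale at the start of round $r$. We show by induction that, as long as rounds are completed,

- $(5/2)^rA\le A_r\le3^rA$ and $\frac12\le Z_U/(2^rU)\le2$;
- $Z$ encodes the configuration after $r$ machine steps.

The scales grow geometrically, so $A+\tau=O(A_r)$ during round $r$. Steps 4 and 5 can then be applied with
$$
g_r=C(r+1)\log U,\qquad E_r=C2^rU(N+r+1).
$$
Both $E_r/A_r$ and $g_r/(2^rU)$ tend to zero as $K\to\infty$, uniformly in $r$ and $N$. In particular $A_{r+1}/A_r\in[5/2,3]$.

By (10), the round changes $Z_U/(2^rU)$ by $O(g_r/(2^rU))$. It changes each $Z_l/Z_U$ by $\Delta_l(\kappa)$, up to an error $O\big((N+r+1)g_r/(2^rU)\big)$. Summed over all rounds, these errors are $O((N+1)\log U/U)$, which is below $1/3$ for large $K$. The round also leaves $\xi$ and the scratch space of size $O(g_r)$, and leaves $|Z_F|=Z_U+O(g_r)$. This closes the induction.

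The flag becomes negative exactly when a halting configuration is reached, so Step 5 gives property 1. All costs are positive on the polygon. They are therefore at least $cA_r\ge c'(A+\tau)$ in round $r$, which gives property 2. ∎

### A.4 Proof of Theorem 4.1

Take the actions of Lemma 4.6, their images $u_i$ under Lemma 4.5, and the points of Lemma 4.4. Put $\ell_0=0$ and $\epsilon_t=1-\lambda_{0,t}$. Since $u_i\perp F_0$, a Taylor expansion of (3) gives
$$
\hat\ell_{i,t+1}-\hat\ell_{i,t}=\sigma^2\eta_t\Big(\sum_{j\in I}\lambda_{j,t}\ell_i(v_j)+r_{i,t}\Big)+r'_{i,t},\tag{14}
$$
where
$$
|r_{i,t}|\le C_F\sigma\epsilon_t^2,\qquad \sum_t\max_i|r'_{i,t}|\le C_0 .
$$
The second bound uses $\sum_t\eta_te^{-H_t}\le e^{\eta_0}$. The constant $C_F$ depends only on $F$, $s$ and the $u_i$.

By (5), the number $\delta=\min_{i\ne*}\big(\ell_i(v_*)-\ell_*(v_*)\big)$ is positive, where the minimum includes $i=0$. Fix a small rational $\sigma$ with $16C_F\sigma\le\delta$. This fixes the points independently of $\beta,\eta_0,N$.

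Let $V_{\rm run}$ and $V_{\rm halt}$ be $F_0$ and $F_*:=F(s+\sigma u_*)$, scaled to operator norm one. They are distinct because
$$
\langle u_*,F_0\rangle=0,\qquad \langle u_*,F_*\rangle\le\sigma(-\delta+C_F\sigma)<0.\tag{15}
$$
Given $\beta,\eta_0$, fix a sufficiently large integer $K$. Given $N$, compute powers of two $n_i$ such that $|\log(n_0/n_i)-\ell_i(X^N)|\le1$.

**The associated greedy path.** Set $X_0=X^N$ and $\tau_0=0$. Let $I_t$ consist of the actions whose cost at $X_t$ is within $2\log(A+\tau_t)$ of the minimum over $I$. Define
$$
X_{t+1}=X_t+\sigma^2\eta_t\sum_{i\in I_t}\lambda_{i,t}v_i,\qquad
\tau_{t+1}=\tau_t+\sigma^2\eta_t\sum_{i\in I_t}\lambda_{i,t}.
$$
The time increments are at most $\sigma^2\eta_0$, so the linear interpolation is greedy for large $K$. Any finite part of it extends to a greedy path on $[0,\infty)$, by repeatedly following a cheapest action for unit time. Lemma 4.6 therefore applies to it.

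**Bounded error.** We claim that
$$
\max_i|\hat\ell_{i,t}-\ell_i(X_t)|\le C_0+2\tag{16}
$$
up to and including the first index $T$ by which the path has fired, or for all $t$ if there is no such index.

Assume (16) at the indices up to some $t<T$. At each of them, (4) and property 2 of Lemma 4.6 give
$$
\sum_{j\in I\setminus I_t}\lambda_{j,t}\le\frac{C}{(A+\tau_t)^2}\sum_{j\in I_t}\lambda_{j,t},\qquad \epsilon_t\le Ce^{-c(A+\tau_t)} .
$$
So the omitted actions and the terms $r_{i,t}$ in (14) contribute a total error of at most
$$
C\sum_t(\tau_{t+1}-\tau_t)\big[(A+\tau_t)^{-2}+e^{-c(A+\tau_t)}\big]\le C/A\le1 .
$$
The initial error is at most one, and the terms $r'_{i,t}$ contribute at most $C_0$. This proves (16) at $t+1$.

**If the path never fires.** In this case $\tau_t\to\infty$. Otherwise $X_t$ would be bounded, so (16) and (4) would bound all weights away from zero, contradicting $\sum_t\eta_t=\infty$. Lemma 4.6 now gives $N\notin\mathcal H$ and $\epsilon_t\to0$. By (3), $W_t/H_t\to F_0$.

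**If the path fires.** In this case $N\in\mathcal H$. By (16), $\hat\ell_{i,T}-\hat\ell_{*,T}\ge3\log A-C$ for all $i\in I\setminus\{*\}$.

While these differences remain at least $\log A$, we have $\lambda_{i,t}\le C\lambda_{*,t}/A$ for these $i$, and hence $\epsilon_t\le2\lambda_{*,t}$. For every $i\ne*$, now including $i=0$, equation (14) shows that $\hat\ell_{i,t}-\hat\ell_{*,t}$ has increment at least
$$
\tfrac12\delta\sigma^2\eta_t\lambda_{*,t}-2\max_j|r'_{j,t}| .
$$
Each difference can therefore lose at most $2C_0$ in total. For large $K$, the lower bound $\log A$ persists forever.

The difference for $i=0$ is also bounded below, so $\inf_{t\ge T}\lambda_{*,t}>0$. All the differences then tend to infinity. Hence $\lambda_{*,t}\to1$, and (3) gives $W_t/H_t\to F_*$.

Both $F_0$ and $F_*$ have positive minimum margin, so $\mathcal L(W_t)\to0$ in either case. ∎

### A.5 Proof of Corollary 4.2

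An algorithm as in item 1 would decide $\mathcal H$. So would a bound as in item 4, since the iterates are algebraic and can be computed up to that time.

For item 2, let $a=u_*+\varepsilon s$ with a small rational $\varepsilon>0$. By (15), $\langle a,F_0\rangle>0>\langle a,F_*\rangle$. Take the test point $h(a)$, with its own $L$ so large that classes 0 and 1 have the two highest scores under both classifiers. This is possible by (6). Then $V_{\rm run}$ predicts class 0 and $V_{\rm halt}$ predicts class 1.

For item 3, the cubic map is strictly increasing and $s_1>s_2>s_3$. So near $F_0$ the operator norm is the length of the first component. Lemma 4.4 and $u_i\perp F_0$ give
$$
\log\frac{\widehat\gamma(F_*)}{\widehat\gamma(F_0)}=\sigma\Lambda(Ju_*)+O(\sigma^2),\qquad
\Lambda(w)=\frac{\langle s,w\rangle}{\langle s,F_0\rangle}-\frac{w_1\cdot e_1}{\psi(s_1)} .
$$
The functional $\Lambda$ is nonzero on $\mathcal E_0$. It vanishes on $F_0$ and on the registers.

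Suppose $v\in\mathcal T$ and $Jv=aF_0$. Applying $D^{-1}$ to (8) and pairing with $s$ gives $a\langle s,D^{-1}F_0\rangle=0$, so $a=0$. Then $v$ is a multiple of $s$ orthogonal to $F_0$, so $v=0$. Thus $J\mathcal T\oplus\mathbb RF_0=\mathcal E_0$, and $\Lambda\circ J$ is nonzero on $\mathcal T$.

The $\mathcal T$-components of $\mathbf r$ and $\mathbf w$ form a basis of $\mathcal T$. Hence
$$
\Lambda(Ju_*)=Q\big(\Lambda(J\mathbf r)-\omega\Lambda(J\mathbf w)\big)
$$
is nonzero for at least one $\omega\in\{4,5\}$. Choose that $\omega$, and then take $\sigma$ small enough. ∎

### A.6 Proof of Theorem 4.3

Replace $\mathcal E$ by $\mathcal E\times\mathbb R$. The new coordinate $w_4$ represents the last column $w_4o_1/\sqrt6$. Append the feature $\frac{\sqrt6}2a_4$ to $h(a)$, with the same sign action as on the first feature block. Use the base point $(s,1)$, where $s=(\sqrt{0.48},0.5,0.1)$.

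For $a_4>0$, the update map is $(a,a_4)\mapsto(F(a),1)$. The last coordinate of each auxiliary vector is $0$ or $a_4$. So (7), and with it Lemma 4.4, holds by the same proof.

The derivative of the update is $J\oplus0$. The lift $u\mapsto(u,-\langle u,F_0\rangle)$ preserves $B$ and maps all of $\mathcal E$ into the orthogonal complement of $(F_0,1)$. In Lemma 4.5 we may therefore replace $\mathcal T$ by any plane in $\mathcal E_0$.

For $q\ge1$, $\psi'$ is strictly decreasing on $[0,1]$, so $Ds$ is not parallel to $s$. Choose an algebraic $x\in\mathcal E_0$ with $\langle s,x\rangle=0$ and $\langle Ds,x\rangle\ne0$. Since $Js=0$,
$$
B(x,s)=0\ne B(s,x),\qquad B(x+as,x+as)=B(x,x)+aB(s,x).
$$
Thus $B$ is nonsymmetric and has a negative direction on the span of $s$ and $x$. The normal form in A.2 and the arguments of A.3 and A.4 now apply unchanged. ∎
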